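# Complementary Unboundedness and the Convergence of Value Iteration in Deterministic Convex Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark, Williams and Peterson have related the boundedness of a feasible solution set to the unboundedness of its dual. We apply such a relation to deterministic infinite-horizon control problems with linear dynamics and nonnegative convex costs. Without compactness, the limit of value iteration from zero can fall short of the optimal cost, and the iteration must be restarted from that limit. We show that with $n$ state variables, $n+1$ passages to the limit always give the optimal cost, and that $n$ may not. No compactness, closedness, stationarity or constraint qualification is assumed.

For stationary problems that satisfy an interiority condition, one passage suffices and there is no duality gap, except possibly on the boundary of the domain of the optimal cost. For polyhedral costs with a common recession function, the same conclusions hold everywhere. It follows that the theorems of Farkas, Clark and Williams extend to infinite staircase systems with constant matrices, a prescribed initial state, arbitrary right-hand sides and finitely supported multipliers.

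## 1. Introduction

Clark [5] observed that two dual linear programs cannot both have nonempty bounded feasible solution sets. Williams [15] refined this: when both programs are consistent, the slack of a constraint is bounded exactly when its multiplier is unbounded. Peterson [10] extended Clark's theorem to convex programming under a regularity condition. He left open how far the refinement generalizes, and he named discrete optimal control with linear dynamics as a case that remained unsettled.

In optimal control, unboundedness matters most over an infinite horizon. Every finite truncation may be solvable at low cost, but only by first decisions that escape to infinity as the horizon grows. The truncated values, which are the iterates of value iteration, can then converge to the wrong limit.

This failure has been known since Strauch [14] and Bertsekas [2]. The standard conditions that exclude it rest on compactness [3, 13]. Duality theorems for infinite-horizon linear programs likewise impose side conditions [6, 12]. For general problems with nonnegative costs, Maitra and Sudderth [9] recover the optimal cost by transfinite iteration; see also Yu [16].

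We show that for deterministic convex problems this iteration ends by the ordinal $\omega(n+1)$, and that the bound is attained. We know of no earlier bound in terms of the state dimension. The proof treats the past and the future of a trajectory as the two constraint sets of a Fenchel problem. Under an interiority condition, each period at which the limit fails enlarges the span of the dual feasible solution set, so only finitely many periods can fail. When that condition is violated, the state dimension can be lowered.

The first step is related to the Mittag-Leffler argument for inverse systems of finite-dimensional vector spaces. The second resembles the facial reduction of Borwein and Wolkowicz [4]. Stationary polyhedral constraints have also been studied as "linear constraint loops" [1, 7, 8], mainly in order to decide whether an infinite trajectory exists. The stationary polyhedral feasibility case of our results may overlap with that literature.

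We use the terminology of Rockafellar [11]. The symbol $E_n$ denotes $n$-dimensional Euclidean space, and $C^\circ$ denotes the polar of a cone $C$.

## 2. The Main Result

The standing hypotheses are these:

> $\beta$ is a positive number;
>
> for $t=0,1,2,\dots$, the function $g_t:E_n\times E_n\to[0,+\infty]$ is convex and has a nonempty domain.

The value $g_t(x,x')$ is the cost of moving from $x$ to $x'$ in period $t$. Infinite values express constraints. The functions $g_t$ need not be closed.

**PROBLEM $\mathcal A$.** Given a state $x$ at time $t$, calculate
$$\varphi_t(x)=\inf\Big\{\sum_{r\ge t}\beta^{r-t}g_r(x_r,x_{r+1})\ \Big|\ x_t=x\Big\}.$$

Let $h_t$ be the conjugate of $g_t$.

**PROBLEM $\mathcal B$.** Over all sequences $(p_t)$ in $E_n$ that have finitely many nonzero terms and satisfy $(p_t,-\beta p_{t+1})\in\operatorname{dom}h_t$ for every $t$, calculate
$$\psi(x)=\sup\Big\{\langle p_0,x\rangle-\sum_{t\ge0}\beta^th_t(p_t,-\beta p_{t+1})\Big\}.$$

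The series is well defined, because all but finitely many of its terms equal $-\beta^t\inf g_t\le0$.

The *cost* of a finite path $x_t,\dots,x_s$ is $\sum_{r=t}^{s-1}\beta^{r-t}g_r(x_r,x_{r+1})$. Let $G_{t,s}(x,z)$ be the infimum of this cost over paths with $x_t=x$ and $x_s=z$. Define $\varphi^0_t=0$ and
$$\varphi^{m+1}_t(x)=\sup_{s\ge t}\ \inf_z\ \big[G_{t,s}(x,z)+\beta^{s-t}\varphi^m_s(z)\big].\tag{1}$$

Thus $\varphi^1$ is the limit of ordinary value iteration from zero, and $\varphi^{m+1}$ is the limit of value iteration restarted from $\varphi^m$. In transfinite terms, $\varphi^m$ is iterate number $\omega m$.

Three elementary facts are verified in Appendix A:

**(A)** Each $\varphi^m_t$ is convex and nonnegative.

**(B)** $\varphi^m_t(x)\le G_{t,s}(x,z)+\beta^{s-t}\varphi^m_s(z)$ for $t\le s$, and the infimum in (1) is nondecreasing in $s$.

**(C)** $\psi\le\varphi^1_0$, and $\varphi^m_t\le\varphi^{m+1}_t\le\varphi_t$.

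**DEFINITION.** Problem $\mathcal A$ is *stationary* if $g_t$ does not depend on $t$. It is *strictly consistent* if for every $s$ there is a finite-cost path $x_0,\dots,x_s$ with $x_t\in\operatorname{int}\operatorname{dom}\varphi^1_t$ for all $t\le s$.

**Proposition.**

**(a)** *Under the standing hypotheses alone, $\varphi^{n+1}_t=\varphi_t$ for every $t$.*

**(b)** *If problem $\mathcal A$ is stationary and strictly consistent, then $\psi=\operatorname{cl}\varphi_0$. In particular, $\psi=\varphi^1_0=\varphi_0$ at every point that is not on the boundary of $\operatorname{dom}\varphi_0$.*

**(c)** *If every $g_t$ is polyhedral, then $\varphi^1_t=\varphi_t$ for all large $t$, and $\varphi^2_t=\varphi_t$ for all $t$. If the $g_t$ also have a common recession function, then $\psi=\varphi^1_0=\varphi_0$ everywhere, and problem $\mathcal A$ has an optimal solution whenever its infimum is finite.*

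The proof occupies Appendix A.

Part (a) can be read as a statement about a game. An opponent announces a horizon, and the planner steers the system up to that date. The opponent then announces a later horizon, and the planner continues from the state reached. With $m$ announcements in all, the value of the game is $\varphi^m$. Hence $n$ extensions of unknown length cost the planner exactly as much as an infinite horizon does.

Counterexample 1 in Appendix B shows that (a) is sharp for every $n\ge1$. It is stationary, has a linear objective and second-order cone constraints, and has not converged at any ordinal below $\omega(n+1)$. Counterexample 2 shows that stationarity in (b) and the common recession function in (c) cannot be deleted. Counterexample 3 shows that boundary points must be excepted in (b). Counterexample 4 shows that without convexity no finite number of passages suffices, even when $n=1$.

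If $\beta<1$, costs with a common lower bound can be made nonnegative by adding a constant. We make no claim about other signed costs or about stochastic problems.

## 3. Other Formulations

We now translate the proposition into three familiar settings.

### 3.1. The State–Control Formulation

Let $x_{t+1}=A_tx_t+B_tu_t+a_t$, where the control $u_t$ ranges over any real vector space. Let the period cost $\ell_t(x,u)\in[0,+\infty]$ be convex and not identically infinite. Put
$$g_t(x,x')=\inf\{\ell_t(x,u)\mid A_tx+B_tu+a_t=x'\}.$$
This function satisfies the standing hypotheses and gives the same optimal values. It can fail to be closed even when $\ell_t$ is closed.

**Corollary 1.** *Suppose that the data do not depend on $t$.*

*(i) If the limit of value iteration from zero is finite everywhere, then it equals the optimal cost everywhere.*

*(ii) Suppose that some state can be held fixed at finite period cost, and that the optimal cost is finite near this state. Then value iteration from zero converges to the optimal cost at every point not on the boundary of the domain of the optimal cost.*

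*Proof.* In case (i) there are finite-cost paths of every length, and all states are interior to $\operatorname{dom}\varphi^1_t$. In case (ii) the constant path lies in that interior by (C). So (b) applies in both cases. q.e.d.

### 3.2. The Invariant Set Formulation

Let $R\subseteq E_n\times E_n$ be a nonempty convex set of permitted transitions. Put
$$\operatorname{Pre}(W)=\{x\mid (x,x')\in R\text{ for some }x'\in W\},\qquad \Phi(W)=\bigcap_{k\ge0}\operatorname{Pre}^k(W).$$
The largest controlled invariant set consists of the states from which an infinite trajectory starts. Taking each $g_t$ to be the indicator function of $R$ gives the following result.

**Corollary 2.** *The largest controlled invariant set is $\Phi^{n+1}(E_n)$. If $R$ is a polyhedron, bounded or not, then this set is $\Phi(E_n)$, and hence is closed.*

### 3.3. The Linear Programming Formulation

Let $A$ and $B$ be real $q\times n$ matrices with $q\ge1$, let $x_0$ be prescribed, and let $b_0,b_1,\dots$ be arbitrary vectors in $E_q$. Let $\mathcal S$ be the solution set of
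$$Ax_t+Bx_{t+1}\ge b_t,\qquad t\ge0.\tag{2}$$
Consider an objective $\sum_{t\ge1}\langle c_t,x_t\rangle$ with finitely many nonzero $c_t$. The dual feasible solution set $\mathcal T$ consists of the finitely supported sequences $y_0,y_1,\ldots\ge0$ for which
$$B^{\mathsf T}y_{t-1}+A^{\mathsf T}y_t=c_t,\qquad t\ge1.\tag{3}$$
We call a set of sequences *unbounded* if some single coordinate is unbounded on it.

**Corollary 3.**

*(i) (Farkas.) System (2) is solvable if each of its finite subsystems is solvable.*

*(ii) (Williams.) If $\mathcal S$ and $\mathcal T$ are nonempty, then for each inequality in (2), the slack is bounded on $\mathcal S$ if and only if the multiplier is unbounded on $\mathcal T$.*

*(iii) (Clark.) Unless $\mathcal S$ and $\mathcal T$ are both empty, one of them is nonempty and unbounded.*

*Proof.* (i) The polyhedra $\{(x,x')\mid Ax+Bx'\ge b_t\}$ are nonempty and have a common recession cone. Apply (c) to their indicator functions.

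(ii) Fix an inequality. Consider (2) with initial state $0$, and with right-hand side $1$ in that inequality and $0$ elsewhere.

Suppose this system has a solution $d$. Adding multiples of $d$ to a point of $\mathcal S$ makes the slack unbounded. On $\mathcal T$, the multiplier is at most
$$\sum_t\langle y_t,Ad_t+Bd_{t+1}\rangle=\sum_{t\ge1}\langle c_t,d_t\rangle .$$

Suppose it has no solution. By (i) and the finite Farkas lemma, there is a finitely supported $w\ge0$ that solves (3) with $c=0$ and has entry $1$ at the chosen inequality. Adding multiples of $w$ to a point of $\mathcal T$ makes the multiplier unbounded. On $\mathcal S$, the slack is at most
$$\sum_t\langle w_t,Ax_t+Bx_{t+1}-b_t\rangle=\langle w_0,Ax_0\rangle-\sum_t\langle w_t,b_t\rangle .$$

(iii) If both sets are nonempty, use (ii). If only $\mathcal T$ is nonempty, then (i) and the finite Farkas lemma give a nonzero finitely supported $w\ge0$ solving (3) with $c=0$. So $\mathcal T$ is unbounded.

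If only $\mathcal S$ is nonempty, choose $H$ with $c_t=0$ for $t>H$. For each $k\ge H$, the finite Farkas lemma gives $d_0=0,d_1,\dots,d_k$ with $Ad_t+Bd_{t+1}\ge0$ for $t<k$ and $\sum\langle c_t,d_t\rangle<0$. Scale so that $(d_1,\dots,d_H)$ has unit norm, and take a cluster point of these segments as $k\to\infty$. Projections of polyhedra are closed, so the limiting segment can be continued in the homogeneous system for any finite number of periods. By (i) it can be continued forever. This gives a nonzero recession direction of $\mathcal S$. q.e.d.

## Appendix A

We verify facts (A)–(C), establish three theorems, and then deduce the proposition.

Fact (A) holds because sums, partial infima and suprema preserve convexity.

Write $F_{t,s}(x)$ for the infimum in (1). The inequality in (B) is clear for $m=0$. If it holds for $m$, then splitting paths at time $s$ shows that $F_{t,s}\le F_{t,s'}$ for $s\le s'$. Moreover,
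$$F_{t,s'}(x)\le G_{t,s}(x,z)+\beta^{s-t}F_{s,s'}(z).$$
Letting $s'\to\infty$ gives the inequality for $m+1$.

For (C), the choice $s=t$ in (1) gives $\varphi^m_t\le\varphi^{m+1}_t$. Splitting an infinite trajectory at time $s$ gives $\varphi^m_t\le\varphi_t$ by induction on $m$. Finally, multiply the inequalities
$$g_t(x_t,x_{t+1})\ge\langle p_t,x_t\rangle-\beta\langle p_{t+1},x_{t+1}\rangle-h_t(p_t,-\beta p_{t+1})$$
by $\beta^t$ and sum over $t<s$, with $s$ beyond the support of $p$. Letting $s\to\infty$ gives $\psi\le\varphi_0^1$.

For nonempty convex sets $Z,K\subseteq E_d$, define
$$N(Z,K)=\{p\mid\langle p,\cdot\rangle\text{ is bounded above on }Z\text{ and bounded below on }K\}.$$
For the indicator functions of $Z$ and $K$, the sets $Z\cap K$ and $N(Z,K)$ are the primal and dual feasible solution sets of the Fenchel formulation in [10]. The first theorem is an elementary form of complementary unboundedness. The primal set is bounded along the dual set, and directions orthogonal to the dual set do not obstruct feasibility.

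**Theorem 1.** *(i) For each $p$ in the span of $N(Z,K)$, the function $\langle p,\cdot\rangle$ is bounded on $Z\cap K$.*

*(ii) Let $\pi$ be the orthogonal projection onto a subspace containing $N(Z,K)$. Suppose that $\pi Z$ meets $\pi(\operatorname{int}K)$, or that $Z$ and $K$ are polyhedra and $\pi Z$ meets $\pi K$. Then $Z$ meets $K$.*

*Proof.* Part (i) follows from the definition.

For (ii), suppose that $Z$ and $K$ are disjoint. In the first case, separation [11, Theorem 11.3] gives a nonzero $p\in N(Z,K)$ with $\langle p,z\rangle<\langle p,k\rangle$ for all $z\in Z$ and $k\in\operatorname{int}K$. In the second case, strong separation [11, Corollary 19.3.3] gives the same inequality for all $k\in K$. Since $\pi p=p$, the inequality is incompatible with $\pi z=\pi k$. q.e.d.

Now let $R_0,R_1,\dots$ be convex subsets of $E_d\times E_d$. Call $x'$ a *successor* of $x$ in period $t$ if $(x,x')\in R_t$, and call a sequence of successors an *$R$-path*. Let $V_t$ be the convex set of states from which $R$-paths of every finite length start at time $t$.

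The next theorem bounds the number of periods in which the sets $V_t$ fail to be invariant.

**Theorem 2.** *(i) Suppose that for each $s$ there is an $R$-path $x_0,\dots,x_s$ with $x_t\in\operatorname{int}V_t$ for all $t\le s$. Then, for all but at most $d$ periods $t$, every point of $\operatorname{int}V_t$ has a successor in $\operatorname{int}V_{t+1}$.*

*(ii) Suppose that the $R_t$ are polyhedra. Then, for all but at most $d$ periods $t$, every point of $V_t$ has a successor in $V_{t+1}$.*

*(iii) If the $R_t$ are nonempty polyhedra with a common recession cone, then (ii) has no exceptional period.*

*Proof.* Let $s$ be a time, to be chosen below. For $t\le s$, let $Z_t(x)$ be the set of states reachable at time $s$ from $x$ at time $t$. Let $K_k$ be the set of states from which an $R$-path of $k$ steps starts at time $s$. These sets are convex, the $K_k$ decrease to $V_s$, and
$$x\in V_t\iff Z_t(x)\text{ meets every }K_k.$$

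**Lemma 1.** *Suppose that $Z_t$ is nonempty throughout a neighborhood of $x$, or that the $R_r$ are polyhedra and $Z_t(x)$ is nonempty. Then every linear function bounded above on $Z_t(x)$ is bounded above on each $Z_t(y)$.*

*Proof.* In the first case write $x=\lambda y+(1-\lambda)y'$, with $0<\lambda<1$ and $y'$ close enough to $x$ that some $z'\in Z_t(y')$ exists. Then $\lambda Z_t(y)+(1-\lambda)z'\subseteq Z_t(x)$.

In the second case the nonempty sets $Z_t(y)$ are parallel sections of one polyhedron, so they share a recession cone. A linear function is bounded above on a nonempty polyhedron exactly when it lies in the polar of the recession cone. q.e.d.

Suppose that all $K_k$ are nonempty. Given a reference $R$-path $\bar x$ ending at time $s$, put
$$M_t=\operatorname{span}\bigcup_kN\big(Z_t(\bar x_t),K_k\big).$$
Since $Z_{t+1}(\bar x_{t+1})\subseteq Z_t(\bar x_t)$, we have $M_t\subseteq M_{t+1}$. At most $d$ of these inclusions are strict. We shall show that a period with $M_t=M_{t+1}$ is not exceptional.

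*Part (i).* Suppose there are $d+1$ exceptional periods. Take $s$ beyond all of them, and take $\bar x$ with $\bar x_t\in\operatorname{int}V_t$ for $t\le s$. Some exceptional period $t$ has $M_t=M_{t+1}$. Let $\pi$ be the orthogonal projection onto this subspace.

Given $x\in\operatorname{int}V_t$, choose $x^*\in V_t$ and $0<\lambda<1$ with
$$x=(1-\lambda^2)\bar x_t+\lambda^2x^*.$$
For each $k$ choose $z_k\in Z_t(x^*)\cap K_k$. The sets $N(Z_t(x^*),K_k)$ increase with $k$, so by Lemma 1 the span of one of them contains $M_t$. Theorem 1(i) then shows that the sequence $\pi z_k$ is bounded.

Choose $\rho>0$ so that $V_s$ contains the open ball of radius $\rho$ about $\bar x_s$. By boundedness there is an index $j$ such that
$$\lambda\,|\pi z_j-\pi z_k|<(1-\lambda)\rho\tag{4}$$
for infinitely many $k$. Let $y^*$ be the state at time $t+1$ on an $R$-path from $x^*$ to $z_j$, and put
$$y=(1-\lambda)\bar x_{t+1}+\lambda y^*,\qquad w=(1-\lambda)\bar x_s+\lambda z_j.$$
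Then $w\in Z_{t+1}(y)$. For each $k$ satisfying (4), the point
$$(1-\lambda)\Big[\bar x_s+\frac{\lambda}{1-\lambda}\,\pi(z_j-z_k)\Big]+\lambda z_k$$
lies in $\operatorname{int}K_k$ and has the same projection as $w$.

The convex set on which $Z_{t+1}$ is nonempty contains $y^*$ and has $\bar x_{t+1}$ in its interior. It therefore has $y$ in its interior, and Lemma 1 gives $N(Z_{t+1}(y),K_k)\subseteq M_{t+1}$. By Theorem 1(ii), $Z_{t+1}(y)$ meets infinitely many of the $K_k$, and hence all of them. So $y\in V_{t+1}$.

The point
$$(1-\lambda)\bar x_{t+1}+\lambda y=(1-\lambda^2)\bar x_{t+1}+\lambda^2y^*$$
is thus a successor of $x$ that lies in $\operatorname{int}V_{t+1}$. Since $x$ was arbitrary, $t$ is not exceptional, which is a contradiction.

*Part (ii).* Suppose there are $d+1$ exceptional periods, the first being $a$, and take $s$ beyond all of them. Since $V_a$ is nonempty, all $K_k$ are nonempty and there is a reference path $\bar x_a,\dots,\bar x_s$. Again some exceptional $t$ has $M_t=M_{t+1}$. Let $\pi$ be the corresponding projection.

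Given $x\in V_t$, choose $z_k\in Z_t(x)\cap K_k$. As before, the sequence $\pi z_k$ is bounded. Let $\zeta$ be a cluster point. Projections of polyhedra are closed, so $\zeta$ lies in $\pi Z_t(x)$ and in every $\pi K_k$.

Choose $w\in Z_t(x)$ with $\pi w=\zeta$, and let $y$ be the successor of $x$ on an $R$-path to $w$. Lemma 1 gives $N(Z_{t+1}(y),K_k)\subseteq M_{t+1}$. Theorem 1(ii) then shows that $Z_{t+1}(y)$ meets every $K_k$. So $y\in V_{t+1}$, which is again a contradiction.

*Part (iii).* Regard the common recession cone $C$ as a transition relation. Let $C_l$ be the set of states it can reach from $0$ in $l$ steps, and let $L_k$ be the set of states from which it can take $k$ steps.

Recession cones commute with linear images and nonempty intersections of polyhedra. Hence a nonempty $Z_r(x)$ has recession cone $C_{s-r}$, and a nonempty $K_k$ has recession cone $L_k$. It follows that $M_r=M^{(s-r)}$, where
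$$M^{(l)}=\operatorname{span}\bigcup_k\big(C_l^\circ\cap-L_k^\circ\big).$$
Because $(0,0)\in C$, the cones $C_l$ increase with $l$. So the subspaces $M^{(l)}$ decrease and are eventually constant.

Given $t$ with $V_t$ nonempty, we may therefore choose $s$ so large that $M_t=M_{t+1}$ for a reference path starting at time $t$. The argument of part (ii) shows that $t$ is not exceptional. q.e.d.

Adding a budget coordinate turns Theorem 2 into a statement about optimal values.

**Theorem 3.** *(i) If problem $\mathcal A$ is strictly consistent, there is a time $\tau$ such that $\varphi^1_t=\varphi_t$ on $\operatorname{int}\operatorname{dom}\varphi^1_t$ for all $t\ge\tau$. If the problem is also stationary, one can take $\tau=0$.*

*(ii) If the $g_t$ are polyhedral, there is a time $\tau$ such that, for all $t\ge\tau$, we have $\varphi^1_t=\varphi_t$ and every finite infimum $\varphi_t(x)$ is attained. If the $g_t$ also have a common recession function, one can take $\tau=0$.*

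*Proof.* Take $d=n+1$ and
$$R_t=\{((x,v),(x',v'))\mid v\ge g_t(x,x')+\beta v',\ v'\ge0\}.$$
An $R$-path of $l\ge1$ steps starts at $(x,v)$ exactly when some path of $l$ steps from $x$ costs at most $v$. Hence
$$\{(x,v)\mid v>\varphi^1_t(x)\}\subseteq V_t\subseteq\operatorname{epi}\varphi^1_t.$$
An infinite $R$-path from $(x,v)$ yields a trajectory of total cost at most $v$.

For (i), [11, Lemma 7.3] gives
$$\operatorname{int}V_t=\{(x,v)\mid x\in\operatorname{int}\operatorname{dom}\varphi^1_t,\ v>\varphi^1_t(x)\}.$$
Each path supplied by strict consistency lifts to an $R$-path in these interiors, by choosing sufficiently large budgets backward from its last state. Theorem 2(i) therefore applies. After the last exceptional period, every point of $\operatorname{int}V_t$ starts an infinite $R$-path. This gives $\varphi_t\le\varphi^1_t$ on $\operatorname{int}\operatorname{dom}\varphi^1_t$, and (C) gives equality. In the stationary case either every period is exceptional or none is, so none is.

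For (ii), finite truncations attain their finite infima, so $V_t=\operatorname{epi}\varphi^1_t$. Apply Theorem 2(ii) in the same way. A common recession function for the $g_t$ gives a common recession cone for the $R_t$, and then Theorem 2(iii) applies. q.e.d.

**Proof of part (a) of the proposition.** Replacing $g_t$ by $\beta^tg_t$ multiplies $\varphi_t$ and $\varphi^m_t$ by $\beta^t$, so we may assume $\beta=1$. By shifting time, it suffices to treat $t=0$.

We use induction on $n$. For $n=0$, both $\varphi^1_0$ and $\varphi_0$ equal the sum of the constants $g_t$.

Let $n\ge1$. By (C), we need only show that $\varphi_0(x)\le\varphi_0^{n+1}(x)$ when the right side is finite. In that case $\varphi^2_0(x)$ is finite too.

Let $P_s$ be the set of finite-cost paths $x_0=x,x_1,\dots,x_s$ with $\varphi^1_s(x_s)<\infty$. It is convex, and it is nonempty because $\varphi^2_0(x)<\infty$. For $t\le s$, let $U_{t,s}$ be the set of states occupied at time $t$ by paths in $P_s$. By (B), the initial segment up to time $r$ of a path in $P_s$ belongs to $P_r$. Hence $U_{t,s}\subseteq\operatorname{dom}\varphi^1_t$, and $U_{t,s}$ decreases as $s$ increases.

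*Case 1: there is a time $\sigma$ such that $U_{t,s}$ has nonempty interior whenever $\sigma\le t\le s$.*

By [11, Theorem 6.6], a path in $\operatorname{ri}P_s$ has $x_t\in\operatorname{int}U_{t,s}$ for $\sigma\le t\le s$. So the problem that begins at time $\sigma$ is strictly consistent. Theorem 3(i) gives a time $\tau\ge\sigma$ with $\varphi^1_\tau=\varphi_\tau$ on $\operatorname{int}\operatorname{dom}\varphi^1_\tau$.

Take any path in $P_\tau$, and form its convex combination with a fixed path in $\operatorname{ri}P_\tau$, giving the latter weight $\varepsilon>0$. The combination ends in $\operatorname{int}\operatorname{dom}\varphi^1_\tau$. Its cost plus its terminal value of $\varphi^1_\tau$ is therefore at least $\varphi_0(x)$. Using convexity and letting $\varepsilon\to0$, we obtain
$$\varphi_0(x)\le\inf_z\,[G_{0,\tau}(x,z)+\varphi^1_\tau(z)]\le\varphi^2_0(x)\le\varphi^{n+1}_0(x).$$

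*Case 2: there is no such time.*

Then there are infinitely many $t$ for which $U_{t,s}$ has empty interior for all large $s$. The time $t=0$ is one of them, since $U_{0,s}=\{x\}$. We can therefore choose times $0=t_0<t_1<\cdots$ and hyperplanes $H_j\supseteq U_{t_j,t_{j+1}}$. By construction,
$$\text{each path in }P_{t_{i+1}}\text{ satisfies }x_{t_j}\in H_j\text{ for all }j\le i.\tag{5}$$

Define a new problem whose cost $\tilde g_j$ is the restriction of $G_{t_j,t_{j+1}}$ to $H_j\times H_{j+1}$. These costs are convex and nonnegative, and their domains are nonempty by (5). Affine coordinates identify each $H_j$ with $E_{n-1}$. Marking the quantities of the new problem with tildes, we have $\tilde\varphi_0=\tilde\varphi^{\,n}_0$ by the induction hypothesis.

Call $y$ *admissible at stage $j$* if both $G_{0,t_j}(x,y)$ and $\varphi^2_{t_j}(y)$ are finite. Any finite-cost path from $x$ to such a state can be prolonged to a path in $P_{t_{j+1}}$. By (5), it therefore passes through $H_0,\dots,H_j$. We claim that
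$$\tilde\varphi^{\,m}_j(y)\le\varphi^{m+1}_{t_j}(y)\quad\text{for }m\ge1\text{ and }y\text{ admissible at stage }j.\tag{6}$$

Let $m=1$ and $i\ge j$. Take any path from $y$ at time $t_j$ to a state $z$ at time $t_{i+1}$ whose cost $c$ satisfies $c+\varphi^1_{t_{i+1}}(z)<\infty$. Preceded by a finite-cost path from $x$ to $y$, it belongs to $P_{t_{i+1}}$. By (5), its states at times $t_j,\dots,t_i$ form a path of the new problem, and that path costs at most $c$. Taking the infimum over such paths gives
$$\inf_{z'}\tilde G_{j,i}(y,z')\le\varphi^2_{t_j}(y).$$
The supremum over $i$ gives (6) for $m=1$.

Let $m>1$ and $i\ge j$, and assume (6) for $m-1$. Take any path from $y$ at time $t_j$ to a state $z$ at time $t_i$ whose cost $c$ satisfies $c+\varphi^m_{t_i}(z)<\infty$. Then $z$ is admissible at stage $i$, so the path passes through $H_j,\dots,H_i$. Therefore
$$\tilde G_{j,i}(y,z)+\tilde\varphi^{\,m-1}_i(z)\le c+\varphi^m_{t_i}(z).$$
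Taking the infimum over paths and then the supremum over $i$ proves (6).

Finally, step $j$ of a finite-cost trajectory of the new problem can be filled in by an original path whose cost exceeds that of the step by at most $\varepsilon2^{-j}$. Hence $\varphi_0(x)\le\tilde\varphi_0(x)$. Since $x$ is admissible at stage $0$,
$$\varphi_0(x)\le\tilde\varphi_0(x)=\tilde\varphi^{\,n}_0(x)\le\varphi^{n+1}_0(x).$$
q.e.d.

**Proof of part (b).** We omit time subscripts. Put $\Omega=\operatorname{int}\operatorname{dom}\varphi^1$. This set is nonempty, and $\varphi^1=\varphi$ on it by Theorem 3(i).

Let $f_0=0$ and $f_{l+1}(x)=\inf_{x'}[g(x,x')+\beta f_l(x')]$, so that $f_l$ increases to $\varphi^1$. Strict consistency supplies a point of $\operatorname{dom}g$ whose second component lies in $\Omega\subseteq\operatorname{int}\operatorname{dom}f_l$. The formula for the conjugate of a sum [11, Theorem 16.4] therefore gives
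$$f_{l+1}^*(p)=\min_{p'}\,[h(p,-\beta p')+\beta f_l^*(p')].$$
Since $f_0^*$ is the indicator function of $\{0\}$, iteration shows that $f_l^*(p_0)$ is the minimum of $\sum_{t<l}\beta^th(p_t,-\beta p_{t+1})$ subject to $p_l=0$. Extending these sequences by zeros, and using $h(0,0)\le0$, gives $\psi\ge f_l^{**}=\operatorname{cl}f_l$.

Suppose that $\psi(x)<\infty$. Fix $\bar x\in\Omega$, and put $x_\varepsilon=(1-\varepsilon)x+\varepsilon\bar x$ for $0<\varepsilon<1$. Since $x\in\operatorname{cl}\operatorname{dom}f_l$, the point $x_\varepsilon$ is interior to $\operatorname{dom}f_l$. Hence
$$f_l(x_\varepsilon)=\operatorname{cl}f_l(x_\varepsilon)\le(1-\varepsilon)\psi(x)+\varepsilon\varphi(\bar x).$$
The same bound holds for $\varphi^1(x_\varepsilon)$. As $x_\varepsilon$ lies strictly between $\bar x$ and $x_{\varepsilon/2}\in\operatorname{dom}\varphi^1$, it belongs to $\Omega$. So the bound holds for $\varphi(x_\varepsilon)$ as well, and letting $\varepsilon\to0$ gives $\operatorname{cl}\varphi\le\psi$.

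Conversely, $\psi$ is a lower semicontinuous minorant of $\varphi$, so $\psi\le\operatorname{cl}\varphi$. The remaining assertion follows from (C) and [11, Theorem 7.4]. q.e.d.

**Proof of part (c).** Take $\tau$ from Theorem 3(ii). For $t\ge\tau$ we have $\varphi^1_t=\varphi^2_t=\varphi_t$. For $t<\tau$,
$$\varphi_t(x)\le\inf_z\,[G_{t,\tau}(x,z)+\beta^{\tau-t}\varphi^1_\tau(z)]\le\varphi^2_t(x),$$
so $\varphi^2_t=\varphi_t$ by (C).

With a common recession function we have $\tau=0$, and it remains only to show that $\psi\ge\varphi^1_0$. Fix $s\ge1$, set $x_0=0$, and define
$$Q(u_0,\dots,u_{s-1})=\inf_{x_1,\dots,x_s}\ \sum_{t<s}\beta^tg_t(x_t+u_t,x_{t+1}).$$
This function is polyhedral, nonnegative and somewhere finite, so $Q=Q^{**}$. A direct computation gives
$$Q^*(p_0,\beta p_1,\dots,\beta^{s-1}p_{s-1})=\sum_{t<s}\beta^th_t(p_t,-\beta p_{t+1}),\qquad\text{where }p_s=0.$$
Hence the $s$-period value $Q(x,0,\dots,0)$ is at most $\psi(x)$. Now let $s\to\infty$. q.e.d.

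## Appendix B

The following examples show where the proposition cannot be improved. In the first, subscripts on states denote coordinates.

**Counterexample 1.** Let $n\ge1$ and $\beta=\tfrac12$. In state $x$, the planner chooses the next state $x'$ and numbers $u,\gamma\ge0$, and pays $\gamma$. The constraints are $x,x'\in[0,1]^n$ and
$$x'_1\ge2x_1,\qquad (2x_{i+1}-x'_{i+1})_+^2\le u\,x'_i\quad(1\le i<n),\qquad(1-\gamma)_+^2\le u\,x'_n.$$
These constraints are closed, convex and representable by second-order cones.

Eliminating $u$ and $\gamma$ gives a simple description. A move within the cube is permitted exactly when $x_1'\ge2x_1$ and, for each $i<n$, the equality $x'_i=0$ implies $x'_{i+1}\ge2x_{i+1}$. The move costs $0$ if $x'_n>0$, and it costs $1$ if $x'_n=0$.

Let $W_m=\{x\in[0,1]^n\mid x_1=\dots=x_m=0\}$, so that $W_0$ is the cube. We show by induction that $\varphi^m$ is the indicator function of $W_m$ for $1\le m\le n$.

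Consider a finite-cost path of $s\ge1$ steps that ends in $\operatorname{dom}\varphi^{m-1}$. It lies entirely in $W_{m-1}$: for $m=1$ this is a constraint, and for $m>1$ it follows from (B). Its $m$th coordinate therefore at least doubles at each step, so that coordinate starts at no more than $2^{-s}$. Hence $\varphi^m=+\infty$ outside $W_m$.

Conversely, from a point of $W_m$ one can move to $(0,\dots,0,2^{-s},1,\dots,1)$, with $2^{-s}$ in position $m$, and then double that coordinate $s-1$ times. This path stays in $W_{m-1}$ and costs nothing. Hence $\varphi^m=0$ on $W_m$.

In particular, $\varphi^n$ is the indicator function of $\{0\}$. The only finite-cost paths ending at $0$ are constant. So $s$ further iterations give the value $2-2^{1-s}$ at the origin, whereas $\varphi(0)=\varphi^{n+1}(0)=2$. The iteration converges at the ordinal $\omega(n+1)$ and no earlier.

**Counterexample 2.** Let $n=2$ and $\beta=1$, and write $x=(\xi,\eta)$. Put $g_0(x,x')=\max\{\xi',0\}$. For $t\ge1$, let $g_t$ be the indicator function of the conditions $x'=x$ and $t\xi+\eta\ge t$.

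For $t\ge1$, both $\varphi^1_t$ and $\varphi_t$ equal the indicator function of $\{\xi\ge1,\ t\xi+\eta\ge t\}$. Thus $\varphi_0\equiv1$. However, $\varphi^1_0\equiv0$, because the state $(0,s)$ remains feasible up to time $s$. The problem is polyhedral, and the constant path $(2,0)$ shows that it is strictly consistent.

**Counterexample 3.** Let $n=1$, and let every $g_t$ be the indicator function of $\{2x<x'\le1\}$. Then $\varphi^1$ is the indicator function of $(-\infty,0]$, while $\varphi$ is the indicator function of $(-\infty,0)$. The problem is stationary and strictly consistent, but $\varphi^1(0)\ne\varphi(0)$.

**Counterexample 4.** This is the standard construction from a well-ordering. Label the ordinals up to and including $\omega^2$ by distinct integers in $E_1$. Let a move cost $0$ if it goes from the label of an ordinal to the label of a smaller one, and $+\infty$ otherwise. This cost is stationary and closed, but not convex.

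No infinite trajectory has finite cost, so $\varphi\equiv+\infty$. Yet $\varphi^m$ vanishes at the label of every ordinal at least $\omega m$. At the label of $\omega^2$, it therefore vanishes for every $m$.
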